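# THE SQUARE-ROOT BOUND FOR GROUPING THE COLUMNS OF A SPARSE HESSIAN, AND HOW LITTLE IT CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioning the columns of a sparse Hessian into the fewest non-overlapping groups is the distance-2 coloring problem. McCormick proved that a sequential heuristic comes within a factor $O(\sqrt n)$ of the optimum, and asked whether a provably better heuristic exists. Ratios $n^{1/2-\epsilon}$ are known to be hard to achieve. We show that not even a power of $\log n$ can be saved, assuming that 3SAT with $\nu$ clauses has no randomized $2^{O(\nu^\alpha)}$-time algorithm for any $\alpha<1$. That is, no polynomial-time algorithm then has ratio $\sqrt n/(\log n)^{\epsilon}$ for any $\epsilon>0$, even on bipartite graphs. The same holds for grouping the columns of a Jacobian, and for set packing over $n$ elements. Under the same assumption, the best running time for distance-2 coloring with ratio $n^\alpha$, $0<\alpha<1/2$, is $\exp(n^{1-2\alpha\pm o(1)})$. Without any assumption, ratio $\epsilon\sqrt n+O(1)$ is attainable in polynomial time for each fixed $\epsilon>0$, and an explicit example shows that the order $\sqrt n$ is exact for the sequential heuristic.

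## 1. Introduction

Suppose that the Hessian of a smooth function of $n$ variables has a known sparsity pattern, with all diagonal entries unknown. If no two columns in a group have unknowns in the same row, then one gradient difference yields every entry in the group. Let $G$ be the graph whose edges are the off-diagonal unknowns. Two columns may share a group exactly when their vertices are more than distance 2 apart. The least number of groups is therefore the **distance-2 chromatic number** $\chi_2(G)$.

McCormick (1981) showed that computing $\chi_2$ is NP-hard. He also studied the sequential algorithm D2SA, which gives each vertex in turn its least available color. He proved that it uses at most $(\chi_2-1)^2+1$ colors, and hence that its **ratio** to the optimum is at most

$$\sqrt{n-1}+1. \tag{1}$$

He doubted that (1) was tight, and asked whether it could be improved, either for D2SA or by another heuristic.

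The exponent was settled by Agnarsson, Greenlaw and Halldórsson (2000), who showed that ratio $n^{1/2-\epsilon}$ is hard to achieve. Halldórsson, Kratochvíl and Telle (2000) have the corresponding result for set packing. These reductions start from ordinary coloring or clique and inherit the losses there. The best bounds for those two problems, due to Khot and Ponnuswami (2006), assume that NP has no randomized quasi-polynomial algorithms and lose a factor $2^{(\log n)^{3/4+\epsilon}}$. This leaves room for dividing (1) by any power of $\log n$. Savings of that kind do occur in ordinary coloring, where the trivial ratio can be divided by almost $\log^3 n$ (Halldórsson (1993)).

We rule out all such savings under the following hypothesis.

**(H)** For no $\alpha<1$ does a bounded-error randomized algorithm decide 3SAT formulas with $\nu$ clauses in time $2^{O(\nu^\alpha)}$.

We do not assume the Exponential Time Hypothesis, and (H) is compatible with running times $2^{\nu^{1-o(1)}}$. See MIT Hardness Group et al. (2026) on replacing that hypothesis by one with the time bound in (H).

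Our reduction produces graphs for which either $\chi_2\le 3\sqrt n$ or $\chi_2\ge n/(\log n)^{\epsilon}$. Under (H) the two cases cannot be told apart in polynomial time. The reduction itself is unconditional, and it also gives a better bound under the assumption of Khot and Ponnuswami, where the loss falls to $2^{(\log n)^\epsilon}$.

Section 2 constructs certificates for 3SAT whose local views are exactly uniform. Section 3 turns them into a graph and proves the main theorem. Section 4 shows what heuristics can achieve with more time and gives the example for D2SA, and Section 5 lists what remains open. Logarithms are to base 2.

## 2. Certificates with Uniform Local Views

A **Label Cover** instance consists of a bipartite multigraph with sides $W,V$ and edge set $E$, alphabets $\Sigma,\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Labels $a_w\in\Sigma$ and $b_v\in\Gamma$ satisfy the edge $e=wv$ if $\pi_e(a_w)=b_v$. The **value** is the largest fraction of edges satisfied by one labeling. We use Theorem 1.2 of Bafna, Minzer and Vyas (2024):

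**(LC)** For each $\delta>0$ there is a polynomial-time map from 3SAT formulas with $\nu$ clauses to Label Cover instances of size $\nu(\log\nu)^{O_\delta(1)}$, with alphabets of size $O_\delta(1)$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.

Fix $\delta=2^{-434}$. By Appendix 1 we may assume that all degrees in $W$ equal a constant $d$ and all degrees in $V$ equal $d^2$. By taking disjoint copies we may assume that $|E|\ge168d^2\nu$.

The test below reuses queries in the manner of Samorodnitsky and Trevisan (2000), and has a product term as in Håstad and Khot (2005). Its analysis follows the method of Håstad and Wigderson (2003). Randomizing a certificate to obtain a coloring is the idea of Feige and Kilian (1998); for short zero-knowledge certificates see also Park and Fan (2026). We need the views to be exactly uniform, together with a soundness error smaller than the probability of a single view, so we give a direct construction.

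Put $h=182$, $X=\mathbb F_2^\Sigma\times\mathbb F_2^h$ and $Y=\mathbb F_2^\Gamma\times\mathbb F_2^h$. Let $\mathcal M$ be the space of square matrices over $\mathbb F_2$, indexed by the coordinates of $X$, whose $\Sigma\times\Sigma$ block is diagonal. For $w\in W$, with incident edges $E(w)$, put

$$Z_w=\mathcal M\times\mathbb F_2^h\times(\mathbb F_2^h)^{E(w)}.$$

Each space has its coordinate dot product. The second component of an element of $X$, $Y$ or $Z_w$ is its **mask**. We need three kinds of elements of $Z_w$; entries not mentioned are zero.

* The element $\iota$ has matrix entry 1 at $(a,a)$ for each $a\in\Sigma$.
* For $\psi,\psi'\in X$, the element $\psi\circ\psi'$ has matrix $\psi\psi'^{T}$, with the off-diagonal entries of the $\Sigma\times\Sigma$ block set to zero.
* For $f=(f^0,f^1)\in Y$ and $e\in E(w)$, the element $L_ef$ has matrix entry $f^0(\pi_e(a))$ at $(a,a)$ for each $a\in\Sigma$, and has $f^1$ in the slot indexed by $e$.

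A **certificate** consists of tables

$$A_v:Y\to\mathbb F_2,\qquad B_w:X\to\mathbb F_2,\qquad C_w:Z_w\to\mathbb F_2\qquad(v\in V,\ w\in W).$$

We enforce $C_w(g+\iota)=C_w(g)+1$ by storing one bit for each such pair of arguments. The total number of stored bits is $P=O(|E|)$.

A **test** is given by the following uniform and independent choices:

* a vertex $v\in V$, and then six edges $e_j=w_jv$ at $v$, $1\le j\le 6$;
* elements $f_{ik}\in Y$, for $1\le i,k\le6$;
* elements $g_{ji},g'_{ji}\in Z_{w_j}$ and $\psi_{ji},\psi'_{ji}\in X$, for $1\le i,j\le6$.

These $36+144=180$ elements are the **free queries**. The certificate **passes** if all 216 equations

$$
\begin{aligned}
&C_{w_j}\big(g_{ji}+g'_{jk}+\psi_{ji}\circ\psi'_{jk}+L_{e_j}f_{ik}\big)\\
&\qquad=C_{w_j}(g_{ji})+C_{w_j}(g'_{jk})+B_{w_j}(\psi_{ji})B_{w_j}(\psi'_{jk})+A_v(f_{ik})
\end{aligned}\tag{2}
$$

hold.

**Proposition 1.** If the formula is unsatisfiable, then every certificate passes a random test with probability at most $2^{-215}$.

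**Proof.** Hats denote Fourier coefficients, with $\widehat C_w$ standing for those of $(-1)^{C_w}$. Let $M_\beta$ be the matrix component of $\beta\in Z_w$, and let $L_e^*$ be the adjoint of $L_e$. For $e=wv$ and $\Phi:Y\to\{\pm1\}$, put

$$\mu(e,\Phi)=\max_\beta\ |\widehat C_w(\beta)|\,|\widehat\Phi(L_e^*\beta)|\,2^{-\operatorname{rank}(M_\beta)/2}.$$

We first show that, for any choice of functions $\Phi_v$,

$$\mathbb E_{e=wv}\ \mu(e,\Phi_v)^2\le\delta. \tag{3}$$

If $\widehat C_w(\beta)\ne0$, then $\langle\beta,\iota\rangle=1$, so the set $S_\beta=\{a\in\Sigma:(M_\beta)_{aa}=1\}$ has odd size. Since the $\Sigma\times\Sigma$ block is diagonal, $|S_\beta|\le\operatorname{rank}M_\beta$. The coordinate $b\in\Gamma$ of $L_e^*\beta$ is the parity of $|S_\beta\cap\pi_e^{-1}(b)|$. Hence the $\Gamma$-part of $L_e^*\beta$ is non-zero and is supported in $\pi_e(S_\beta)$.

Label the vertices independently. Vertex $w$ draws $\beta$ with probability $\widehat C_w(\beta)^2$ and takes a uniform member of $S_\beta$. Vertex $v$ draws $\eta$ with probability $\widehat\Phi_v(\eta)^2$ and takes a member of the support of its $\Gamma$-part, or any label if that support is empty. For each $\beta$ with $\widehat C_w(\beta)\neq0$, the edge $e$ is satisfied with probability at least $\widehat C_w(\beta)^2\widehat\Phi_v(L_e^*\beta)^2/|S_\beta|$. It is thus satisfied with probability at least $\mu(e,\Phi_v)^2$, which proves (3).

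Give each equation (2) the sign $+1$ if it holds and $-1$ otherwise. The probability of passing is the average, over all $2^{216}$ sets of equations, of the expected product of their signs. The empty set contributes $2^{-216}$.

Consider a non-empty set and one of its equations $(j,i,k)$. Write $f,g,\psi,g',\psi'$ for the five free queries of this equation. Fix $v$, the five edges other than $e_j$ together with their queries, and all the $f_{pq}$ other than $f$. The signs with first index different from $j$, multiplied by $(-1)^{A_v(f)}$, now form a function $\Phi(f)$. This function does not depend on $e_j$.

Next fix $e=e_j=wv$ and all remaining queries except the five. No other equation with first index $j$ involves $f$, and none involves both of the pairs $(g,\psi)$ and $(g',\psi')$. Also,

$$(-1)^{xy}=\tfrac12\big(1+(-1)^x+(-1)^y-(-1)^{x+y}\big).$$

Apply this to the product term in (2). The conditional expectation becomes a combination, with coefficients $\pm\frac12$, of four expressions

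$$\mathbb E\ (-1)^{C_w(g+g'+\psi\circ\psi'+L_ef)}\,\Phi(f)\,U_\psi(g)\,U'_{\psi'}(g'),$$

in which $U,U'$ take values $\pm1$. Each such expression equals

$$\sum_\beta\widehat C_w(\beta)\,\widehat\Phi(L_e^*\beta)\ \mathbb E_{\psi,\psi'}\Big[(-1)^{\psi^TM_\beta\psi'}\,\widehat U_\psi(\beta)\,\widehat U'_{\psi'}(\beta)\Big]. \tag{4}$$

For real functions $x,y$ on $X$, with mean-square norms,

$$\big|\mathbb E\,(-1)^{\psi^TM\psi'}x(\psi)y(\psi')\big|=\big|\mathbb E_\psi\, x(\psi)\,\widehat y(M^T\psi)\big|\le2^{-\operatorname{rank}(M)/2}\|x\|\,\|y\|,$$

because $M^T\psi$ is uniform on $2^{\operatorname{rank}M}$ points. Moreover $\sum_\beta\mathbb E_\psi\widehat U_\psi(\beta)^2=1$, and likewise for $U'$. By Cauchy–Schwarz, (4) is at most $\mu(e,\Phi)$ in absolute value.

For each $v$, let $\Phi_v$ maximize the average of $\mu(e,\Phi)$ over the edges at $v$. By (3), every non-empty set has expected product at most $2\sqrt\delta=2^{-216}$ in absolute value. $\square$

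Call a test **regular** if its 180 masks are linearly independent. This fails with probability at most $2^{180-h}=1/4$. The query on the left of (2) has the same mask as $g_{ji}+g'_{jk}$, and $\iota$ has mask zero. A regular test therefore reads 396 distinct stored bits, and exactly $2^{180}$ settings of them pass.

Let $1\le\ell\le\nu$. A **batch** is a sequence of $\ell$ regular tests whose vertex sets $\{v,w_1,\dots,w_6\}$ are pairwise disjoint. A **view** of a batch is a setting of the bits it reads that passes all its tests. Every batch has exactly

$$c=2^{180\ell}$$

views. Two views are **consistent** if they agree on their common bits.

**Proposition 2.** If the formula is satisfiable, there is a distribution on certificates whose restriction to any batch is uniform on the $c$ views of that batch.

**Proof.** Take labels $a_w,b_v$ satisfying every edge, and independent uniform vectors $z_v,z_w,z'_w\in\mathbb F_2^h$. Writing $\mathbf 1_a$ for a unit vector, put

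$$y_v=(\mathbf 1_{b_v},z_v),\qquad x_w=(\mathbf 1_{a_w},z_w),\qquad \xi_w=\big(x_wx_w^T,\ z'_w,\ (z_v)_{wv\in E(w)}\big).$$

Let $A_v,B_w,C_w$ be the dot products with $y_v,x_w,\xi_w$. We have $x_wx_w^T\in\mathcal M$, and

$$\langle\iota,\xi_w\rangle=1,\qquad\langle\psi\circ\psi',\xi_w\rangle=\langle\psi,x_w\rangle\langle\psi',x_w\rangle,\qquad\langle L_ef,\xi_w\rangle=\langle f,y_v\rangle.$$

So these tables form a certificate, and it passes every test.

Now fix a batch. Reveal first the $z_v$, then the $z_w$, and last the $z'_w$. The answer to a free query is the dot product of its mask with one of these vectors, plus a quantity already determined. The masks that multiply any one vector belong to a single test, and so are linearly independent. Hence the $180\ell$ free answers are independent and uniform. $\square$

We draw a **random batch** one test at a time, choosing among the regular tests that avoid the vertices already used. There are only $O(|E|)$ tests, all equally likely in the original distribution, so they can be listed. A random test contains a given vertex with probability at most $6d^2/|E|$, so it meets a used vertex with probability at most $42d^2\ell/|E|\le1/4$. At least half of all tests are thus available at each step. Using fair coins, we can choose an available test so that none gets more than four times its original probability.

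The next step is the sampling argument of Zuckerman (1996), used in a similar range by Chalermsook et al. (2017). Put

$$t=\lceil(P+4)/\ell\rceil=O(|E|/\ell).$$

**Proposition 3.** Suppose that the formula is unsatisfiable, and draw $Q\le t\,2^{181\ell}$ batches independently. With probability at least $15/16$, no $t$ of them have pairwise consistent views.

**Proof.** Pairwise consistent views extend to a common certificate. By Proposition 1, a fixed certificate passes a random batch with probability at most $2^{-213\ell}$. The probability of failure is therefore at most

$$2^P\binom Qt2^{-213\ell t}\le2^P\big(3\cdot2^{-32\ell}\big)^t\le2^{P-\ell t}\le\tfrac1{16}.\qquad\square$$

## 3. A Graph Built from Affine Planes; Hardness of Approximation

Following Feige et al. (1996), we want vertices that carry inconsistent views to conflict. Here a conflict must come from a common neighbor, and those neighbors count towards $n$. Comparing views bit by bit would cost a power of $\log n$, which is more than we can afford.

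Instead we use lines in an affine plane, which meet whenever their slopes differ. Lee, Svensson and Thiery (2024) use this device for packing sets of bounded size. A plane with $4Q^2$ points can compare $Q$ vertices with $Q$ others, at a constant number of points per pair, provided that all these pairs compare the same bits. We arrange this by letting each vertex carry two batches. Its second batch supplies the intercept when its first is being compared, and conversely.

Let $\ell\ge7$, and put

$$Q=2^{181\ell},\qquad J=4^\ell,\qquad\text{so that}\quad c^2J=Q^2.$$

Draw $Q$ independent random batches, numbered $1,\dots,Q$. Let $\mathbb F$ be the field with $2Q$ elements. For each pair $p=\{u,u'\}$ of distinct batch numbers, make two choices.

* The views of $u$ and $u'$ have at most $2c\le2Q$ different restrictions to the bits read by both batches. Assign distinct elements of $\mathbb F$ to these restrictions, and let $\sigma_p(a)$ be the element assigned to the restriction of the view $a$.
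* Choose a bijection $\tau_p:p\times\{1,\dots,Q\}\to\mathbb F$.

The bipartite graph $G$ has two kinds of vertices.

* **Main vertices** are tuples $(u_1,a_1,u_2,a_2,j)$, where $a_i$ is a view of batch $u_i$ and $1\le j\le J$. There are $Q^2c^2J=Q^4$ of them.
* **Points** are tuples $(i,p,x,y)$, where $i\in\{1,2\}$, $p$ is a pair, and $x,y\in\mathbb F$. There are fewer than $4Q^4$ of them. The points with given $(i,p)$ form a **plane**.

For $i=1,2$ and each pair $p$ containing $u_i$, join the main vertex $(u_1,a_1,u_2,a_2,j)$ to the points of the line

$$y=\sigma_p(a_i)\,x+\tau_p(u_i,u_{3-i}) \tag{5}$$

in the plane $(i,p)$. Add isolated vertices to make $n=5Q^4$. Two main vertices **overlap** if they have a common neighbor.

**Proposition 4.** If no $t$ batches have pairwise consistent views, then any set of pairwise non-overlapping main vertices has fewer than $t^2$ members.

**Proof.** Two main vertices with the same $(u_1,u_2)$ overlap at $x=0$. So the members of the set have distinct pairs $(u_1,u_2)$.

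Suppose that two members have $u_i\ne u'_i$. Both have lines in the plane $(i,\{u_i,u'_i\})$. These lines are disjoint, so their slopes are equal, and so $a_i$ and $a'_i$ are consistent. Choosing one member for each value of $u_i$ shows that $u_i$ takes fewer than $t$ values. This holds for both $i=1$ and $i=2$. $\square$

**Proposition 5.** If the formula is satisfiable, then the main vertices can be partitioned into at most $2Q^2$ non-overlapping sets, and $\chi_2(G)\le6Q^2$.

**Proof.** Draw two independent certificates from the distribution of Proposition 2. Say that they **cover** the quadruple $(u_1,a_1,u_2,a_2)$ if $a_i$ is the restriction of the $i$th certificate to batch $u_i$, for $i=1,2$. They cover exactly one quadruple for each $(u_1,u_2)$.

Main vertices belonging to two different covered quadruples do not overlap. Indeed, in any plane that both use, their lines (5) have the same slope and different intercepts.

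Repeat this experiment $2Q^2$ times, with one color for each repetition. By Proposition 2, the number of colors covering a given quadruple is binomial with mean $2Q^2/c^2=2J$. By Chernoff's bound it is less than $J$ with probability at most $\exp(-J/4)$. Since $Q^4\exp(-J/4)<1$ for $\ell\ge7$, some outcome covers every quadruple at least $J$ times. Give the $J$ main vertices of each quadruple distinct colors that cover it. This is the required partition.

Give the point $(i,\{u,u'\},x,y)$ the new color $(i,\ u+u'\bmod Q,\ x)$. There are $4Q^2$ such colors. Suppose that two points of one color are adjacent to the same main vertex. Their pairs both contain its $u_i$ and have the same sum modulo $Q$, so the pairs coincide. Then (5) shows that the points coincide. $\square$

**Theorem 1.** There are a constant $K$ and a randomized algorithm with the following property. Given a 3SAT formula with $\nu$ clauses and an integer $7\le\ell\le\nu$, it constructs in time $\nu^{O(1)}2^{O(\ell)}$ a bipartite graph $G$ on $n=5\cdot2^{724\ell}$ vertices such that, with $T=(\nu/\ell)(\log\nu)^K$:

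1. if the formula is satisfiable, then $\chi_2(G)\le3\sqrt n$;
2. if it is not, then $\chi_2(G)\ge n/T^2$ with probability at least $15/16$.

**Proof.** The first statement follows from Proposition 5, since $6Q^2\le3\sqrt n$. Propositions 3 and 4 give $\chi_2(G)\ge Q^4/t^2=n/(5t^2)$ with the stated probability. Since $|E|\le\nu(\log\nu)^{O(1)}$, we have $5t^2\le T^2$ for a suitable $K$. The batches, their views and the graph can all be listed within the time bound. $\square$

**Corollary 1.** The following hold for randomized polynomial-time algorithms for distance-2 coloring, even on bipartite graphs.

(a) Under (H), none has ratio $\sqrt n/(\log n)^\epsilon$ for any $\epsilon>0$.

(b) If for some $\alpha>0$ there is no randomized $2^{O(\nu^\alpha)}$-time algorithm for 3SAT, then for some constant $\gamma$ none has ratio $\sqrt n/(\log n)^\gamma$.

(c) If 3SAT has no randomized quasi-polynomial algorithm, then none has ratio $\sqrt n/2^{(\log n)^\epsilon}$ for any $\epsilon>0$.

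(d) One with ratio $\sqrt n/(\log\log n)^\gamma$ would decide 3SAT in randomized time $2^{O(\nu/(\log\nu)^b)}$ whenever $0<b<\gamma/2-K$.

**Proof.** An algorithm with ratio $\sqrt n/\rho(n)$ uses at most $3n/\rho(n)$ colors in the satisfiable case. If $\rho(n)>3T^2$, it therefore decides 3SAT with bounded error in time $\nu^{O(1)}2^{O(\ell)}$.

For $\rho=(\log n)^\gamma$, take $\ell=\lceil\nu^\alpha\rceil$ with $\alpha<1$. The inequality holds for large $\nu$ whenever $\alpha\gamma>2(1-\alpha)$. This gives (a) and (b). For (c), take $\ell=\lceil(\log\nu)^{2/\epsilon}\rceil$. For (d), take $\ell=\lceil\nu/(\log\nu)^b\rceil$. $\square$

**Corollary 2.** Statements (a)–(d), with $m$ in place of $n$, also hold for partitioning the columns of an $m\times m$ Jacobian pattern into the fewest non-overlapping groups, and for maximum set packing over $m$ elements.

**Proof.** Take the points as rows and the main vertices as columns, and pad with zeros to order $m=4Q^4$. The two cases need at most $2Q^2$ groups and at least $Q^4/t^2$ groups, respectively.

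For set packing, take the neighborhoods of the main vertices. One pair of certificates gives $Q^2$ disjoint sets in the satisfiable case, while Proposition 4 allows fewer than $t^2$ in the other. Both gaps are at least $\sqrt m/(4t^2)$, so the preceding proof applies. $\square$

## 4. Heuristics, and What More Time Can Buy

Any constant factor can be removed from (1) by partial enumeration, as Mu'alem and Nisan (2008) observed for set packing.

**Proposition 6.** For every integer $s\ge1$, distance-2 coloring can be approximated with ratio $\sqrt{n/s}+1+\ln s$ in time $n^{O(s)}$.

**Proof.** Repeatedly give a new color to a largest set of at most $s$ uncolored vertices that are pairwise more than distance 2 apart. At most $n/s$ steps color exactly $s$ vertices. The remaining steps are the greedy set cover algorithm with sets of size less than $s$, so there are at most $(1+\ln s)\chi_2$ of them (Lovász (1975)).

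Also run D2SA, which uses at most $\chi_2^2$ colors, and keep the better coloring. The ratio is at most $\min\{\chi_2,\ n/(s\chi_2)+1+\ln s\}$, which is at most the stated bound. $\square$

Under (H), this simple method has the best possible exponent at every polynomial ratio. Katsikarelis, Lampis and Paschos (2019) found the analogous trade-off, under the randomized Exponential Time Hypothesis, for finding one large set of mutually distant vertices. Proposition 2 lets us treat colorings.

**Theorem 2.** Fix $0<\alpha<1/2$. Distance-2 coloring can be approximated with ratio $n^\alpha$ in time $2^{O(n^{1-2\alpha}\log n)}$. Under (H), no randomized algorithm achieves this ratio in time $2^{O(n^{1-2\alpha-\epsilon})}$ for any $0<\epsilon<1-2\alpha$, even on bipartite graphs.

**Proof.** For the first claim take $s=\lceil4n^{1-2\alpha}\rceil$ in Proposition 6, and solve instances of bounded size exactly.

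For the second, choose $\theta$ slightly larger than $\alpha/(1-2\alpha)$, so that

$$\alpha(1+2\theta)<\theta,\qquad(1+2\theta)(1-2\alpha-\epsilon)<1. \tag{6}$$

Choose $\ell$ so that $r=2^{181\ell}=\Theta(\nu^\theta)$, and draw $Q=tr$ batches. A batch reads a given stored bit with probability $O(\ell/|E|)$, and $t\ell=O(|E|)$. By Chernoff's bound, with probability $1-o(1)$ every bit is read by $O(r)$ batches. If this fails, answer arbitrarily.

Logarithmic losses are now harmless, so we compare views bit by bit. The main vertices are the triples $(u,a,j)$, where $a$ is a view of $u$ and $1\le j\le2^\ell$. There are $r$ of them for each batch. The points are of two kinds.

* For each batch, one point is adjacent to all its main vertices.
* For each ordered pair $(u,u')$ of distinct batches and each bit read by both, one point is adjacent to the main vertices of $u$ that set the bit to 0 and to those of $u'$ that set it to 1.

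Two main vertices overlap exactly when they have the same batch or inconsistent views. Each batch is involved in $O(\ell r)$ points, so

$$n=O(Q\ell r)\le\nu^{1+2\theta+o(1)}.$$

Two points conflict only if they involve a common batch, so $O(\ell r)$ colors suffice for the points.

If the formula is satisfiable, draw $2r$ certificates from Proposition 2. A given view is covered fewer than $2^\ell$ times with probability at most $\exp(-2^\ell/4)$. There are only $\nu^{O(1)}$ views, and $2^\ell=\nu^{\Omega(1)}$. As in Proposition 5, $2r$ colors then suffice for the main vertices, and $\chi_2=O(\ell r)$.

If the formula is unsatisfiable, Proposition 3 gives $\chi_2\ge Qr/t=r^2$ with probability at least $15/16$.

The gap is $\Omega(r/\ell)=\nu^{\theta-o(1)}$, which exceeds $n^\alpha$ by the first inequality in (6). By the second, the supposed algorithm would contradict (H). $\square$

For D2SA itself no hypothesis is needed. McCormick's examples pointed towards a worst case of order $n^{1/3}$. Placing the familiar bad example for sequential coloring, a complete bipartite graph less a perfect matching, in every parallel class of a plane gives the full order of (1).

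**Theorem 3.** For infinitely many $n$ there is a bipartite graph on $n$ vertices, with an ordering, on which D2SA has ratio at least $\sqrt n/11$.

**Proof.** Let $q\ge4$ be a power of 2, and list the elements of $\mathbb F_q$ as $b_1,b'_1,\dots,b_{q/2},b'_{q/2}$. Take the incidence graph of the $q^2$ points and $q^2$ non-vertical lines of $\mathbb F_q^2$. For each $i\ne j$, add a vertex $z_{ij}$ adjacent to all lines with intercept $b_i$ or $b'_j$. Then $n\le9q^2/4$. Lines of different slopes always conflict. Two lines of equal slope conflict exactly when their intercepts are $b_i$ and $b'_j$ with $i\ne j$.

Use two colors for each slope, color the points by their first coordinate, and color $z_{ij}$ by $i+j\bmod q/2$. With disjoint palettes this shows that $\chi_2\le7q/2$.

Now order the lines first, slope by slope, with intercepts in the order listed. D2SA opens a new color at every line with intercept $b_i$, and gives the same color to the next line. It uses at least $q^2/2$ colors, so its ratio is at least $q/7\ge\sqrt n/11$. $\square$

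## 5. Conclusions and Open Questions

The bound (1) has the right order for D2SA. Other polynomial-time heuristics can divide it by any constant, but under (H) by no power of $\log n$.

We have not decided whether some polynomial-time algorithm has ratio $o(\sqrt n)$. By Corollary 1(d), savings of large powers of $\log\log n$ would give corresponding savings in the exponent for 3SAT.

It would also be interesting to remove the randomness from Proposition 3, and to obtain equally close bounds for distance-$k$ coloring with even $k\ge4$. Finally, our results concern non-overlapping groups only. The direct methods that use the symmetry of the Hessian to permit overlap lead to different coloring problems.

## Appendix 1. Making the Degrees Constant

We use the standard replacement of vertices by expanders. For every $\lambda>0$ there is a $d$ such that, for all $m$, one can construct in polynomial time a $d$-regular bipartite multigraph on $m+m$ vertices with the following property: any sets $R,S$ on opposite sides span at most $d|R||S|/m+\lambda dm$ edges. To obtain it, add loops to the expanders in Lemma 2.1 of Dinur (2007), take a fixed power, and apply the expander mixing lemma.

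Start from (LC) with $\delta/2$ in place of $\delta$, and discard isolated vertices. Let $\kappa$ be the larger alphabet size, and put $\lambda=\delta/(4\kappa)$.

Treat one side as follows. Replace each vertex $x$, of degree $m$, by $m$ copies, and place an expander between the old edges at $x$ and these copies. Replace each old edge $xy$ by $d$ edges with the same constraint, joining $y$ to the copies adjacent to that edge in the expander. Value 1 is clearly preserved.

Fix a labeling of the new instance. Let $S_a$ be the set of copies of $x$ labeled $a$. Let $R_a$ be the set of old edges at $x$ that label $a$ would satisfy. The number of satisfied edges at the copies of $x$ is at most

$$\sum_a\big(d|R_a||S_a|/m+\lambda dm\big)\le d\max_a|R_a|+\lambda\kappa dm.$$

Giving each $x$ a maximizing label shows that the value has risen by at most $\lambda\kappa=\delta/4$.

Treat $V$ and then $W$. The degrees become $d$ on $W$ and $d^2$ on $V$, and the number of edges is multiplied by $d^2$. Unsatisfiable formulas give value at most $\delta$.
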